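\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hA}{\hat{A}}

\title{Price of Anarchy with Predictions via a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cost-sharing mechanism in a decentralized network has to set its charges without knowing who is in the system. Gkatzelis, Kollias, Sgouritsa, and Tan showed that a prediction can make up for this. For symmetric games on series-parallel networks with non-decreasing costs, they gave a mechanism with overcharging whose pure price of anarchy is at most $\min\{4(\delta+1),4n\}$, where $n$ is the number of players and $\delta$ is the error in the predicted number.

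We give a short, self-contained proof of this theorem, for the same mechanism and with the same constants. The original proof makes four inductions over the decomposition of the network. Ours constructs one deviation for each player and shows that each marginal cost of a near-optimal allocation appears in at most $\delta+1$ of these deviations. We also condense the proof of the same authors' theorem on multicast network formation games.
\end{abstract}

\section{Introduction}

This paper concerns games in which $n$ players choose paths in a network, every edge incurs a cost that depends on its load, and a mechanism divides that cost among the users of the edge. The quality of the mechanism is measured by its \emph{price of anarchy}, the worst ratio between the total payment at a pure Nash equilibrium and the optimal cost.

A \emph{resource-aware} mechanism knows the network and its cost functions, but on each edge it sees only the players who use that edge. This is a serious handicap: with general costs, even parallel links force a price of anarchy of $\Omega(\sqrt n)$ \citep{CGS17}. \citet{GKST22} therefore gave the mechanism a prediction of the demand. On series-parallel networks, their price of anarchy is at most $4$ if the prediction is right (\emph{consistency}) and at most $4n$ in any case (\emph{robustness}), with a bound linear in the error in between.

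Their mechanism is easy to describe. It simulates an online algorithm on the predicted number of players and penalizes every load above the simulated one. The analysis is harder, because it tracks costs, errors, and sets of low-priority players through all the components of the network. This leads to the following question.

\begin{center}
\emph{Does the bound follow from a single deviation per player,\\ without estimating the cost component by component?}
\end{center}

\subsection{Our Results}

We show that it does. The theorems and mechanisms below are those of \citet{GKST22}, and our contribution is the analysis. We use none of their lemmas.

\medskip\noindent
\textbf{General Cost Functions on Series-Parallel Networks (Section~\ref{sec:sp}).}
Suppose that all players connect the two terminals of a series-parallel network with non-decreasing edge costs, and that $\hat n$ players are predicted. Theorem~\ref{thm:sp} states that the mechanism always has a pure equilibrium and that its price of anarchy is at most $\min\{4(\delta+1),4n\}$, where $\delta=|n-\hat n|$. As in the original, the mechanism is defined when routing one player has positive cost. A remark after the proof removes this assumption.

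The proof rests on one construction. We compare each player's path with a path that has room for her in a benchmark allocation and \emph{follows her own path wherever there is room}. She declines an edge $e$ of this deviation only by exceeding the benchmark load in a component parallel to $e$. When $n\le\hat n$, which is the difficult case, the thresholds allow this at most $\delta$ times. So each marginal cost of the benchmark is declined at most $\delta$ times and accepted at most once, and this is the factor $\delta+1$.

The original proof makes four inductions over the decomposition (Lemmas 1, 6, 7, and 8 of the arXiv version), together with several arguments about a first or maximal violating component. Here Lemma~\ref{lem:dev} serves the online algorithm, the thresholds, and both directions of error. The count replaces the recursive cost inequality of their Lemma~8, and we never need their Lemma~7, which determines who pays the penalties in each component.

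\medskip\noindent
\textbf{Multicast Games on General Networks (Section~\ref{sec:mc}).}
The other main result of \citet{GKST22} concerns undirected graphs with constant edge costs and a predicted set of terminals. It bounds the price of anarchy by $\min\{4+6D/\OPT+\log\delta,\ \log n\}$, where $D$ is a distance error and $\delta$ now counts outliers. Theorem~\ref{thm:mc} proves this with base-two logarithms, reading $\log 0$ as $0$ and counting in $n$ the dummy player whom they place at the source. The simplification here is more modest. We keep their forest construction, treat both kinds of outliers in one step, and prove the required logarithmic estimate directly.

\subsection{Related Work}

\citet{CRV10} studied the design of cost-sharing protocols for network formation, and \citet{CS19} introduced the resource-aware model. It was developed for scheduling by \citet{CGS17} and for wider classes of networks by \citet{CGLS20}. The idea of steering equilibria toward the output of an online algorithm is due to \citet{GPS21}, who worked with parallel links. The doubling calculation in Lemma~\ref{lem:online} is theirs.

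The closest work is \citet{GKST22}, and we know of no other proofs of its two theorems. Later work on the price of anarchy with predictions \citep{CCSV25,CCSV26} treats coordination mechanisms for congestion games, which is a different model.

Part (a) of Lemma~\ref{lem:dev} is a standard property of series-parallel networks; see \citet{M06} and Lemma~6 of \citet{GKST22}. What we add is the tie-breaking toward a given path and the count that it makes possible. Lemma~\ref{lem:log} is a form of the classical tour argument for greedy connection costs \citep{RSL77,IW91}, in its folklore version that splits the tour into two matchings. Measuring error by distances and outliers, and applying the greedy bound to a subset of the terminals, both go back to \citet{APT22}.

\section{Preliminaries}

The game is played on a finite undirected graph $G$ with a source $s$. Each of $n\ge1$ players chooses a simple path from $s$ to her terminal. Every edge $e$ has a non-decreasing cost function $c_e:\{0,1,2,\dots\}\to[0,\infty)$ with $c_e(0)=0$.

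\medskip\noindent
\textbf{Allocations.}
An \emph{allocation} $x$ is a list of $|x|$ paths. The load $x_e$ is the number of these paths that contain $e$, and the cost is $c(x)=\sum_e c_e(x_e)$. We write $x\le y$ if $x_e\le y_e$ for all edges $e$.

\medskip\noindent
\textbf{Ordered Protocols and Overcharging.}
A mechanism fixes functions $\hat c_e\ge c_e$ with $\hat c_e(0)=0$, and a priority order on all potential players. These depend only on the network, its costs, and the prediction. A user of $e$ who is preceded by $\ell$ other users of $e$ pays $\hat c_e(\ell+1)-\hat c_e(\ell)$ for it. The mechanism \emph{overcharges} if $\hat c\ne c$. We number the players who are present in priority order, and write $\xi_i$ for the total payment of player $i$.

\medskip\noindent
\textbf{Equilibria and Price of Anarchy.}
A player's payment does not depend on the players after her. Hence $(p_1,\dots,p_n)$ is a pure Nash equilibrium (PNE) exactly when each $p_i$ is a cheapest path for player $i$ given $p_1,\dots,p_{i-1}$. Choosing paths in this order produces a PNE, so every ordered protocol is \emph{stable}, meaning that a PNE always exists. The price of anarchy is at most $\alpha$ if, in every PNE, $\sum_i\xi_i$ is at most $\alpha$ times the optimal cost under the original functions $c_e$.

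\section{General Cost Functions on Series-Parallel Networks}\label{sec:sp}

In this section all players have the same terminal $t$, and a \emph{path} is a simple $s$--$t$ path. Let $\OPT(m)$ be the least cost of an allocation of $m$ paths. It is non-decreasing in $m$.

\paragraph{Series-Parallel Graphs}
The graph $G$ is either a single edge or is composed of two smaller series-parallel graphs, its \emph{parts}. A \emph{series} composition identifies the sink of one part with the source of the other. A \emph{parallel} composition identifies the two sources and the two sinks. We fix one decomposition, and call the graphs in it \emph{components}, from $G$ down to the single edges.

A path that uses a series component uses both parts, and a path that uses a parallel component uses exactly one. Conversely, making such choices from $G$ downward defines a path. Let $x_C$ be the number of paths of $x$ that use the component $C$. Then $x_G=|x|$, and if $C$ has parts $C_1$ and $C_2$, then
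\begin{equation}\label{eq:loads}
x_C=x_{C_1}=x_{C_2}\quad\text{(series)},\qquad x_C=x_{C_1}+x_{C_2}\quad\text{(parallel)}.
\end{equation}
So $x\le y$ implies $x_C\le y_C$ for every component, and equality then passes from a component to its parts:
\begin{equation}\label{eq:tight}
x\le y\ \text{ and }\ x_C=y_C\quad\Longrightarrow\quad x_e=y_e\ \text{ for every edge $e$ of $C$}.
\end{equation}

A \emph{rival} of an edge $e$ is a part of a parallel component whose other part contains $e$. \emph{A path uses at most one rival of $e$.} Indeed, the components containing $e$ form a chain, so of any two rivals, one lies inside the part with which the other is composed in parallel.

\subsection{The Deviation}

Given allocations $x$ and $y$, call a component $C$ \emph{free} if $x_C<y_C$, and \emph{full} otherwise.

\begin{lemma}\label{lem:dev}
If $|x|<|y|$, then for every path $p$ there is a path $q=q(x,y,p)$ such that
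\begin{enumerate}[label=(\alph*),nosep]
\item every edge of $q$ is free;
\item every edge of $p\setminus q$ lies in a full component;
\item every edge of $q\setminus p$ has a full rival that $p$ uses.
\end{enumerate}
\end{lemma}

\begin{proof}
We build $q$ downward from $G$, which is free, entering only free components. By \eqref{eq:loads}, both parts of a free series component are free, and $q$ takes both. A free parallel component has at least one free part, and $q$ takes a free part, preferring one that $p$ uses. This gives (a).

An edge $e$ on just one of $p$ and $q$ lies in a parallel component in which the two paths take different parts. By our preference, the part taken by $p$ is full. This part contains $e$ if $e\in p$, and it is a rival of $e$ if $e\in q$.
\end{proof}

\subsection{Online Algorithm}

We now recall the algorithm \textsc{GoWithTheFlow} of \citet{GKST22}. As they do, we assume that $\OPT(1)>0$ and scale the costs so that $\OPT(1)=1$. For each integer $k\ge0$, let $O^k$ be an optimal allocation for the largest number $m$ of players with $\OPT(m)<2^k$.\footnote{If there is no largest $m$, then some path $p$ has $\sum_{e\in p}c_e(\ell)<2^k$ for all $\ell$. To see this, note that for each $\ell$ a large enough optimal allocation repeats some path $\ell$ times, and that there are finitely many paths. In this case let $O^k$ consist of infinitely many copies of $p$, with $c_e(\infty)=\sup_\ell c_e(\ell)$. The two facts needed below still hold: $c(O^k)\le2^k$, and some path (namely $p$) has all its current loads below those of $O^k$.}

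Start with the empty allocation $A(0)$. To obtain $A(i)$, find the least $k$ for which some path satisfies $A(i-1)_e<O^k_e$ on all its edges, and append such a path to $A(i-1)$.

\begin{lemma}\label{lem:online}
For every $n\ge1$, the allocation $A(n)$ is well defined and $c(A(n))\le4\,\OPT(n)-2$.
\end{lemma}

\begin{proof}
Choose $k\ge1$ with $2^{k-1}\le\OPT(n)<2^k$. Then $|O^k|\ge n$, so by Lemma~\ref{lem:dev}(a) each of the first $n$ steps succeeds with an index at most $k$. Hence $A(n)_e\le\max_{j\le k}O^j_e$ for every edge $e$. Since $c(O^0)=0$,
\[
c(A(n))\le\sum_{j=1}^k c(O^j)\le2^{k+1}-2\le4\,\OPT(n)-2.\qedhere
\]
\end{proof}

\subsection{Cost-Sharing Mechanism with Predictions}

\paragraph{The Mechanism}
Given a prediction $\hat n\ge0$, let $\hA=A(\hat n)$ and fix $0<\varepsilon\le2$. Each component $C$ receives a penalty $W_C>\sum_{e\in C}c_e(\hA_e)$, starting from $W_G=c(\hA)+\varepsilon$. A parallel component passes its whole penalty to both parts. A series component splits its penalty between its parts in any way that preserves the strict inequality. (\citet{GKST22} split in proportion to the costs of the parts under $\hA$, which is such a split when these costs are positive.) Thus
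\begin{equation}\label{eq:W}
W_e>c_e(\hA_e)\ \text{ for every edge }e,\qquad\sum_{e\in p}W_e=c(\hA)+\varepsilon\ \text{ for every path }p.
\end{equation}
The mechanism is the ordered protocol, with an arbitrary priority order, for the functions
\[
\hat c_e(\ell)=\begin{cases}c_e(\ell)&\text{if }\ell\le\hA_e,\\ \max\{\hat c_e(\ell-1)+W_e,\ c_e(\ell)\}&\text{if }\ell>\hA_e.\end{cases}
\]
Write $\Delta_e(\ell)=c_e(\ell+1)-c_e(\ell)$. Since $\hat c_e\ge c_e$, a player with $\ell$ predecessors on $e$ pays for that edge
\begin{equation}\label{eq:price}
\begin{cases}\text{exactly }\Delta_e(\ell),\text{ which is less than }W_e,&\text{if }\ell<\hA_e,\\ \text{between }W_e\text{ and }W_e+\Delta_e(\ell),&\text{if }\ell\ge\hA_e.\end{cases}
\end{equation}

\begin{theorem}[\citealp{GKST22}]\label{thm:sp}
On every series-parallel network with non-decreasing costs and $\OPT(1)>0$, the mechanism is stable and has price of anarchy at most $\min\{4(\delta+1),\,4n\}$, where $\delta=|n-\hat n|$.
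\end{theorem}

\begin{proof}
The mechanism is stable because it is an ordered protocol. Fix a PNE $(p_1,\dots,p_n)$, and let $x^i=(p_1,\dots,p_i)$. Our benchmark is $y=A(n)$, which satisfies $c(y)+\varepsilon\le4\,\OPT(n)$ by Lemma~\ref{lem:online}.

\medskip\noindent
\textbf{The first $\hat n$ players respect the thresholds.}
We show that $x^i\le\hA$ for all $i\le\min\{n,\hat n\}$. Assume that $x^{i-1}\le\hA$, and let $q=q(x^{i-1},\hA,p_i)$. On each edge of $q\setminus p_i$, player $i$ would pay less than $W_e$, by (a) and \eqref{eq:price}. On each edge of $p_i\setminus q$ we have $x^{i-1}_e=\hA_e$, by (b) and \eqref{eq:tight}, so there she pays at least $W_e$. By \eqref{eq:W}, the penalties on these two sets of edges have the same sum. If $q\ne p_i$, she would therefore gain by moving to $q$. Hence $p_i=q$, and (a) gives $x^i\le\hA$.

\medskip\noindent
\textbf{Overprediction case: $\hat n\ge n$.}
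Here $\hA$ consists of $y$ and $\delta$ further paths. Let $q_i=q(x^{i-1},y,p_i)$. Every edge of $q_i$ has $x^{i-1}_e<y_e\le\hA_e$, so the equilibrium conditions give
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\xi_i\le\sum_{i=1}^n\ \sum_{e\in q_i}\Delta_e(x^{i-1}_e).
\end{equation}
Fix an edge $e$ and a load $\ell<y_e$. We count the players who contribute the term $\Delta_e(\ell)$, namely those with $e\in q_i$ and $x^{i-1}_e=\ell$.
\begin{itemize}
\item \emph{At most one has $e\in p_i$}, since such a player raises the load of $e$ above $\ell$.
\item \emph{At most $\delta$ have $e\notin p_i$.} By (c), such a player uses a rival $C$ of $e$ whose load is already at least $y_C$. She raises this load by one, and it never exceeds $\hA_C$ because $x^n\le\hA$. So the number of these players is at most $\sum_C(\hA_C-y_C)$, summed over the rivals of $e$. This sum is at most $\delta$, since each of the $\delta$ further paths uses at most one rival of $e$.
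\end{itemize}
The count is also at most $n$. Therefore \eqref{eq:sum} yields
\[
\sum_{i=1}^n\xi_i\le\min\{\delta+1,n\}\sum_e\sum_{\ell<y_e}\Delta_e(\ell)=\min\{\delta+1,n\}\,c(y)\le4\min\{\delta+1,n\}\,\OPT(n).
\]

\medskip\noindent
\textbf{Underprediction case: $\hat n<n$.}
Now $\hA\le y$. Since $x^{\hat n}\le\hA$ and both have $\hat n$ paths, their loads agree by \eqref{eq:tight}. So the first $\hat n$ players together pay $c(\hA)\le c(y)\le4\,\OPT(n)$. For a later player $i$, the path $q=q(x^{i-1},y,p_i)$ has $\hA_e\le x^{i-1}_e<y_e$ on all its edges. By \eqref{eq:price} and \eqref{eq:W},
\[
\xi_i\le\sum_{e\in q}\bigl(W_e+c_e(y_e)-c_e(\hA_e)\bigr)\le\bigl(c(\hA)+\varepsilon\bigr)+\bigl(c(y)-c(\hA)\bigr)\le4\,\OPT(n).
\]
There are $\delta$ later players, so the total is at most $4(\delta+1)\,\OPT(n)$. It is also at most $4n\,\OPT(n)$, since no player pays more than $4\,\OPT(n)$.
\end{proof}

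\paragraph{Zero Costs}
The same guarantee can be achieved when $\OPT(1)=0$. If $\OPT(\hat n)>0$, scale the least positive value of $\OPT$ to $1$. The proof of Lemma~\ref{lem:online} is unchanged when $\OPT(n)>0$, and with $k=0$ it gives $c(A(n))=0$ when $\OPT(n)=0$. The latter occurs only in the overprediction case, where $c(y)\le4\,\OPT(n)$ is all we used. If $\OPT(\hat n)=0$, take $\hat c=c$ instead. Lemma~\ref{lem:dev}(a), applied to $x^{i-1}$ and an optimal allocation of $i$ paths, gives $\xi_i\le\OPT(i)$. This is zero for $i\le\hat n$, so the total is at most $\min\{\delta,n\}\,\OPT(n)$.

\section{Multicast Games: Constant Costs on General Networks}\label{sec:mc}

Now $G$ is any connected undirected graph, each edge has a fixed cost whenever it is used, and the players have their own terminals. Let $d$ be the shortest-path distance, $R$ the set of terminals, and $H$ the predicted set. The optimum $\OPT$ is the cost of a minimum Steiner tree on $R$. Following \citet{GKST22}, we place a correctly predicted dummy player at the source, so $s\in R\cap H$. She is counted in $n$, comes first, and pays nothing. Logarithms have base two, and $\log0$ is read as $0$.

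An \emph{assignment} is a map $\eta$ from a set $R'\subseteq R$ onto a set $H'\subseteq H$, with $\eta(s)=s$. Its errors are
\[
D=\sum_{t\in R'}d(t,\eta(t)),\qquad\delta=|R\setminus R'|+|H\setminus H'|.
\]

\paragraph{The Mechanism}
Let $T$ be a minimum spanning tree of $H$ under $d$, rooted at $s$. For each vertex $v$, let $\nu(v)$ be a nearest point of $H$, with $\nu(s)=s$. The mechanism is the ordered protocol with $\hat c=c$ that ranks a player with terminal $t$ by the position of $\nu(t)$ in a depth-first preorder of $T$. Ties are broken arbitrarily. The mechanism does not depend on $\eta$.

\medskip
Fix a PNE. A player can take a shortest path to an earlier player's terminal and follow that player's path at no charge. In particular, only the first player at each terminal $t$ pays anything. Write $\xi(t)$ for her payment and $\xi(S)=\sum_{t\in S}\xi(t)$, and order the terminals by their first players. Then
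\begin{equation}\label{eq:greedy}
\xi(t)\le d(t,t')\qquad\text{whenever $t'$ precedes $t$.}
\end{equation}

\begin{lemma}\label{lem:log}
If $s\in S\subseteq R$, then $\xi(S)\le\OPT\cdot\log|S|$.
\end{lemma}

\begin{proof}
We use induction on $k=|S|$, the case $k=1$ being trivial. Doubling the optimal tree and shortcutting gives a tour $s=v_0,v_1,\dots,v_k=s$ of $S$ of length at most $2\,\OPT$. By \eqref{eq:greedy}, the length of each step covers the payment of its lower-priority endpoint, which is never $s$. Every vertex other than $s$ lies on one odd step and one even step. So the odd steps cover $\lceil k/2\rceil$ distinct terminals and the even steps cover $\lfloor k/2\rfloor$. In each case we apply the induction hypothesis to the uncovered terminals. Adding the two bounds gives
\[
2\,\xi(S)\le\OPT\cdot\bigl(2+\log\lfloor k/2\rfloor+\log\lceil k/2\rceil\bigr)\le2\,\OPT\cdot\log k.\qedhere
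\]
\end{proof}

\begin{theorem}[\citealp{GKST22}]\label{thm:mc}
The multicast mechanism is stable. With the conventions above, every PNE and every assignment with errors $(D,\delta)$ satisfy
\[
\xi(R)\le\min\bigl\{(4+\log\delta)\,\OPT+6D,\ \ \OPT\cdot\log n\bigr\}.
\]
\end{theorem}

\begin{proof}
The protocol is ordered, hence stable. The second bound is Lemma~\ref{lem:log} with $S=R$.

For the first bound, let $L=\max_{t\in R}d(s,t)$, so that nobody pays more than $L$. A walk that covers the optimal tree, starting at $s$ and ending at a farthest terminal, needs length at most $2\,\OPT-L$. Adding a round trip from each $t\in R'$ to $\eta(t)$ and shortcutting gives a spanning tree $T'$ of $H'$ of length at most $2\,\OPT-L+2D$.

Delete from $T$ the parent edge of every vertex in $H\setminus H'$. This leaves a forest $F$ with $|H\setminus H'|+1$ trees. The deleted edges together with $T'$ connect $H$, so the minimality of $T$ implies that $F$ is no longer than $T'$.

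Group the terminals $t\in R'$ by the tree of $F$ that contains $\nu(t)$. If $t'$ immediately precedes $t$ in their group, then \eqref{eq:greedy} gives
\[
\xi(t)\le d(t,\nu(t))+d(\nu(t),\nu(t'))+d(\nu(t'),t').
\]
Sum over all such pairs. The outer terms add up to at most $2D$, since $d(t,\nu(t))\le d(t,\eta(t))$. Bound each middle term by the length of the corresponding path in $F$. These paths cross each edge of $F$ at most twice, because the vertices below an edge form an interval of the preorder. Hence the terminals of $R'$ that are not first in their group pay at most $4\,\OPT+6D-2L$ in total.

The remaining terminals are the first members of the groups, including $s$, and those of $R\setminus R'$. Apart from $s$, there are at most $\delta$ of them. If there are none, we are done. Otherwise one of them pays at most $L$, and by Lemma~\ref{lem:log} the others, together with $s$, pay at most $\OPT\cdot\log\delta$.
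\end{proof}

\section{Conclusion and Future Directions}

For an overprediction, the factor $\delta+1$ counts how often one marginal cost of the benchmark can be offered to the players. The factor $4$ comes only from the online algorithm. \citet{GKST22} ask whether similar guarantees hold beyond series-parallel networks, and we do not settle this question. Their example on the Braess graph shows that no online algorithm that commits to paths has a bounded competitive ratio there. An extension of the count would therefore need a different benchmark, as well as a substitute for Lemma~\ref{lem:dev}.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2022)]{APT22}
Y.~Azar, D.~Panigrahi, and N.~Touitou. Online graph algorithms with predictions. In \emph{SODA}, 2022. arXiv:2112.11831.

\bibitem[Chen et~al.(2010)]{CRV10}
H.-L. Chen, T.~Roughgarden, and G.~Valiant. Designing network protocols for good equilibria. \emph{SIAM Journal on Computing}, 39(5), 2010.

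\bibitem[Christodoulou and Sgouritsa(2019)]{CS19}
G.~Christodoulou and A.~Sgouritsa. Designing networks with good equilibria under uncertainty. \emph{SIAM Journal on Computing}, 48(4), 2019.

\bibitem[Christodoulou et~al.(2017)]{CGS17}
G.~Christodoulou, V.~Gkatzelis, and A.~Sgouritsa. Cost-sharing methods for scheduling games under uncertainty. In \emph{EC}, 2017.

\bibitem[Christodoulou et~al.(2020)]{CGLS20}
G.~Christodoulou, V.~Gkatzelis, M.~Latifian, and A.~Sgouritsa. Resource-aware protocols for network cost-sharing games. In \emph{EC}, 2020. arXiv:2007.03751.

\bibitem[Christodoulou et~al.(2025)]{CCSV25}
G.~Christodoulou, V.~Christoforidis, A.~Sgouritsa, and I.~Vlachos. Improving the price of anarchy via predictions in parallel-link networks. arXiv:2507.07915, 2025.

\bibitem[Christodoulou et~al.(2026)]{CCSV26}
G.~Christodoulou, V.~Christoforidis, A.~Sgouritsa, and I.~Vlachos. Learning-augmented coordination mechanisms. arXiv:2610.36508, 2026.

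\bibitem[Gkatzelis et~al.(2021)]{GPS21}
V.~Gkatzelis, E.~Pountourakis, and A.~Sgouritsa. Resource-aware cost-sharing mechanisms with priors. In \emph{EC}, 2021. arXiv:2106.01588.

\bibitem[Gkatzelis et~al.(2022)]{GKST22}
V.~Gkatzelis, K.~Kollias, A.~Sgouritsa, and X.~Tan. Improved price of anarchy via predictions. In \emph{EC}, pages 529--557, 2022. arXiv:2205.04252.

\bibitem[Imase and Waxman(1991)]{IW91}
M.~Imase and B.~M. Waxman. Dynamic Steiner tree problem. \emph{SIAM Journal on Discrete Mathematics}, 4(3), 1991.

\bibitem[Milchtaich(2006)]{M06}
I.~Milchtaich. Network topology and the efficiency of equilibrium. \emph{Games and Economic Behavior}, 57(2), 2006.

\bibitem[Rosenkrantz et~al.(1977)]{RSL77}
D.~J. Rosenkrantz, R.~E. Stearns, and P.~M. Lewis~II. An analysis of several heuristics for the traveling salesman problem. \emph{SIAM Journal on Computing}, 6(3), 1977.

\end{thebibliography}

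\end{document}
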